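# The Asymptotic Cost of Solving Nonlinear Systems without Derivatives in Variable Precision

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

We consider the refinement to $N$ digits of a regular zero of $n$ equations with Lipschitz Jacobian, over the reals or a complete non-archimedean field. The methods are deterministic and use only function values, each with a precision of their choice. Only evaluations are charged, and $N\to\infty$ with $n$ fixed. If the price of an evaluation is essentially linear in its precision, the least worst-case cost is that of $2\log_2 n+O(1)$ evaluations with $N$ digits. If the price is quadratic, the cost of $(1+\sqrt{33})/2$ such evaluations suffices, and this is the best constant valid in all dimensions. Methods whose precision never decreases cost at least a multiple of $n^{1/2}$ and $n^{1/3}$ evaluations, respectively. We also disprove, with a non-analytic map, the conjecture of Dahan and Vaccon that the column-updating method is locally Q-superlinear over non-archimedean fields.

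*AMS Subject Classification:* 65H10, 65Y20.

*Key words:* Nonlinear systems, column-updating method, variable precision, optimal methods.

**Der asymptotische Aufwand der ableitungsfreien Lösung nichtlinearer Systeme bei variabler Genauigkeit.** Eine reguläre Nullstelle von $n$ Gleichungen mit Lipschitz-stetiger Jacobi-Matrix soll deterministisch aus Funktionswerten auf $N$ Stellen verbessert werden. Gezählt werden nur die Auswertungen, für festes $n$ und $N\to\infty$. Bei linearen Kosten entspricht der minimale Aufwand im ungünstigsten Fall $2\log_2 n+O(1)$ Auswertungen mit $N$ Stellen. Bei quadratischen Kosten ist $(1+\sqrt{33})/2$ die beste dimensionsunabhängige Schranke. Ferner widerlegen wir mit einer nichtanalytischen Abbildung eine Vermutung von Dahan und Vaccon.

## 1. Introduction

Suppose that a system $F(x)=0$ of $n$ equations in $n$ unknowns must be solved from values of $F$ alone. The discretized Newton method spends $n+1$ evaluations per iteration, and quasi-Newton methods spend one. The column-updating method of Martínez [10] is

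$$B_ks^k=-F(x^k),\qquad x^{k+1}=x^k+s^k,\qquad B_{k+1}=B_k+F(x^{k+1})\,e_j^T/s_j^k, \tag{1}$$

where $s_j^k$ is a component of $s^k$ of largest modulus. Martínez proved local convergence when the method is restarted periodically, used Ostrowski's efficiency index to choose the period, and asked what happens without restarts (see also [7]).

Dahan and Vaccon [5] arrived at the same formula as the analogue of Broyden's method over non-archimedean fields, such as the $p$-adic numbers. There no restarts are needed. They proved local Q-linear convergence and, following Gay [6], an R-order of at least $2^{1/(2n)}$. They conjectured Q-superlinear convergence. Over these fields, as in real multiple-precision work, the price of an evaluation depends on the number of digits required. Their comparison with Newton's method was therefore made in variable precision, and it was discouraging for large $n$.

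Behind both papers lies the question of how many evaluations of $F$ a solution is worth. We measure this as Brent [2] did for one equation. An evaluation with $p$ digits costs $W(p)$, where $W(tp)/W(p)\to t^\alpha$ as $p\to\infty$. Fast arithmetic corresponds to $\alpha=1$ and classical arithmetic to $\alpha=2$. The *asymptotic constant* of a method is the cost of $N$ digits of the zero divided by $W(N)$, as $N\to\infty$. For the discretized Newton method with doubling precision and $\alpha=1$, it is $2(n+1)$.

For deterministic methods, in the worst case over maps with Lipschitz Jacobian near a regular zero, we prove the following.

- For $\alpha=1$ the best constant is $2\log_2n+O(1)$. Affine maps already require $\log_2 n-O(1)$.
- For $\alpha>1$ it is bounded independently of $n$, and we find its limit as $n\to\infty$.
- For $0<\alpha<1$ it is of order $n^{1-\alpha}$.
- If the precision never decreases during a run, the constant is at least $2^{-\alpha}(n+1)^{1/(1+\alpha)}$. This covers every such implementation of (1), or of any other update, with or without restarts.

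Our method uses two known ideas. Its recursion is the binary cascade of Kiełbasiński [9] for linear systems. Its Jacobian-vector products are differences, as in Newton–Krylov methods [4]. Relaxed lifting [1] and FFT trading [8] also avoid the full price of a Jacobian, but they work inside the program that computes $F$, so they lie outside our model. The lower bound perturbs $F$ without changing the available information, an idea that goes back to [3, 12]. The summation over scales resembles the argument of [11] for data structures. We know of no earlier determination of the dependence of the constant on $n$.

Section 2 disproves the conjecture of [5]. Section 3 defines the new method and bounds its cost. Section 4 proves the lower bounds, and Section 5 discusses their scope.

Throughout, $\mathbb K$ is $\mathbb R$ or a complete non-archimedean field with a nontrivial absolute value, and $\|\cdot\|$ is the maximum norm. We fix $\pi\in\mathbb K$ with $0<\theta=|\pi|<1$. For $r>0$, $\langle r\rangle$ is the integer power of $\pi$ such that $\theta r<|\langle r\rangle|\le r$.

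## 2. The Column-Updating Method without Restarts

Conjecture 5.2 of [5] asserts that (1) is locally Q-superlinear over a complete discretely valued field. Its hypotheses are that $F'(x^*)$ is nonsingular and that $\|F(x)-F(y)-F'(x^*)(x-y)\|\le c_0\|x-y\|^2$ near the zero $x^*$.

**Theorem 2.1:** *Let $\mathbb K$ be non-archimedean and $n\ge2$. There is a map $F:\mathbb K^n\to\mathbb K^n$ with $F(0)=0$ and*

$$\|F(x)-F(y)-(x-y)\|\le\|x-y\|^2\quad\text{for all }x,y, \tag{2}$$

*which has the following property. Every neighborhood of $(0,I)$ contains a pair $(x^0,B_0)$ from which (1) is well defined and converges to $0$, while $\|x^{4k+1}\|/\|x^{4k}\|$ is a positive constant.*

*Proof:* We take $n=2$. For larger $n$, complete all vectors with zeros and all matrices with an identity block. For $0<|\delta|<1$ put

$$v=\begin{pmatrix}1\\ \delta\end{pmatrix},\qquad B(\mu)=\begin{pmatrix}1&-\delta\\0&1\end{pmatrix}+\mu\, v e_1^T,\qquad \ell(z)=z_1+\delta z_2 .$$

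First apply (1) to the identity map, from $z^0=v$ and $B_0=B(\mu)$, where $0<|\mu|\le|\delta|^3$. With $\mu'=\mu(1+\delta^2)$ we obtain

$$s^0=-\frac{(1+\delta^2,\ \delta)^T}{1+\mu'},\qquad z^1=\frac{(\mu'-\delta^2,\ \mu'\delta)^T}{1+\mu'} .$$

Suppose that $s^0,\dots,s^{k-1}$ have strictly dominant first components. Then $B_ke_2=(-\delta,1)^T$ and $B_ks^{k-1}=s^{k-1}$, so $B_k$ is nonsingular. Expanding $z^k$ in the basis $s^{k-1},(-\delta,1)^T$ gives

$$z^{k+1}=-\delta\,\bigl(z_2^k-s_2^{k-1}\ell(z^k)/\ell(s^{k-1})\bigr)\,e_1 .$$

Using this for $k=1,2$, we find that the first component remains strictly dominant and that

$$\|z^0\|=1,\quad\|z^1\|=|\delta|^2,\quad\|z^2\|=|\delta|^4,\quad\|z^3\|=|\mu|\,|\delta|^4. \tag{3}$$

Both $z^2$ and $z^3$ are multiples of $e_1$. Hence $B_3=B(0)$ and $z^4=0$.

Now let $t_i=\pi^{4^i}$ and $R_i=\{x:|t_i|^2<\|x\|\le|t_i|\}$. Choose disjoint infinite sets $I_1,I_2,\dots$ of positive integers with $4^i>7\nu$ for $i\in I_\nu$. For $i\in I_\nu$ define

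$$b_i=\Bigl(\sum_{l\in I_\nu,\ l>i}t_l\Bigr)(1,\pi^\nu)^T,\qquad F(x)=x-b_i\ \text{ on }R_i,$$

and let $F(x)=x$ elsewhere. Then $F(x)-x$ depends only on $\|x\|$, and its norm is at most $\|x\|^2$ because $\|b_i\|\le|t_i|^4$. Since $\|x-y\|=\max\{\|x\|,\|y\|\}$ when $\|x\|\ne\|y\|$, (2) holds.

Fix $\nu$ and let $\delta=\pi^\nu$. Suppose that the current point and matrix are $b_i+t_iv$ and $B(\mu)$, where

$$i\in I_\nu,\qquad |\mu|\le|\delta|^3,\qquad |t_i|<|\mu|\,|\delta|^4. \tag{4}$$

By (3), the points $b_i+t_iz^k$, $0\le k\le3$, lie in $R_i$ and have norms $|t_i|\,\|z^k\|$. They are therefore consecutive iterates. The next iterate is $b_i=b_{i'}+t_{i'}v$, where $i'$ follows $i$ in $I_\nu$, and $F$ has the value $t_{i'}v$ there. So the next matrix is $B(\tilde\mu)$ with $\tilde\mu=-t_{i'}/(t_iz_1^3)$. We have

$$|\tilde\mu|<|t_i|^2<|\delta|^3,\qquad |\tilde\mu|\,|\delta|^4=|t_{i'}|/|t_i\mu|>|t_{i'}|,$$

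and (4) is reproduced.

Condition (4) holds for $i=\min I_\nu$ and $\mu=\delta^3$. The resulting run converges to $0$ and satisfies $\|x^{4k+1}\|=|\delta|^2\|x^{4k}\|$ for all $k$. Its initial data tend to $(0,I)$ as $\nu\to\infty$. □

## 3. Local Convergence and Cost of the New Method

**General Hypotheses:** Let $D$ be the closed unit ball of $\mathbb K^n$. The class $\mathcal F_n$ consists of the maps $F:D\to\mathbb K^n$ with $\|F(0)\|\le1/4$ for which there are matrices $F'(x)$ such that, for all $x,y\in D$,

$$\|F(y)-F(x)-(y-x)\|\le\tfrac12\|y-x\|, \tag{5}$$

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\|y-x\|^2. \tag{6}$$

By the contraction principle, $F$ has a unique zero $x^*$, and $\|x^*\|\le1/2$. The matrix $A=F'(x^*)$ satisfies $\|A-I\|\le1/2$.

These hypotheses are a normalization of the usual ones. Let $G$ be a real map with Lipschitz Jacobian, or a convergent power series. If $x^0$ and $B_0$ are close enough to a regular zero of $G$ and to the Jacobian there, then $x\mapsto\rho^{-1}B_0^{-1}G(x^0+\rho x)$ belongs to $\mathcal F_n$ for a suitable small $\rho$.

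**The Cost:** An *evaluation with $p$ digits* at $x\in D$, where $p\ge0$ is real, returns an arbitrary vector within $2^{-p}$ of $F(x)$. It costs $W(p)$. We assume that $W$ is positive and nondecreasing and that, for some $\alpha>0$,

$$\lim_{p\to\infty}W(tp)/W(p)=t^\alpha\quad\text{for all }t>0. \tag{7}$$

By monotonicity, the convergence is uniform on compact subsets of $(0,\infty)$.

A *method* chooses each point and precision as a function of the previous answers. For every $F\in\mathcal F_n$ and all admissible answers, it must stop with a point within $2^{-N}$ of $x^*$. Let $T_n(N)$ be the infimum, over all methods, of the worst-case total cost. We denote the lower and upper limits of $T_n(N)/W(N)$, as $N\to\infty$, by $\underline C_n$ and $\overline C_n$.

The iteration $x\leftarrow x-F(x)$ with $N+2$ digits shows that the nondecreasing function $T_n$ is finite.

**The Proposed Method:** Fix $\tau\in[1/2,1)$ and an integer $d\ge1$, and put $w=\tau^dN$. A *cycle* starts from a point $z$ with $\|z-x^*\|\le2^{-w}$.

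*Step 1.* Let $h=\langle2^{-w}\rangle$. Evaluate $F$ with $2w$ digits at $z$ and at $z+he_j$, $j=1,\dots,n$. Take the $j$-th difference quotient as column $j$ of $B$.

*Step 2.* For $j=1,\dots,d$, put $b=\tau^{d-j}N$ and $a=\tau b$. Evaluate $F(z)$ with $b$ digits, obtaining $f$, and replace $z$ by $L(z,f,a,b)$.

The procedure $L(z,f,a,b)$ raises the accuracy from $a$ to $b$ digits. If $b-a\le w$, it returns $z-B^{-1}f$. Otherwise it does the following.

1. Put $c=(a+b)/2$ and $z'=L(z,f,a,c)$.
2. Put $\lambda=\langle2^{2a-b}\rangle$. Evaluate $F(z+\lambda(z'-z))$ with $2(b-a)$ digits, obtaining $g$.
3. Put $f'=f+(g-f)/\lambda$ and return $L(z',f',c,b)$.

Thus $F$ is evaluated at the end of a magnified step, where few digits are needed, and the residual at $z'$ is recovered by interpolation.

**Lemma 3.1:** *There is a constant $c_1$, depending only on $n,\tau,d,\theta$, such that for all large $N$ and all $F\in\mathcal F_n$ the cycle is well defined and ends within $2^{c_1-N}$ of $x^*$.*

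*Proof:* The tree of calls does not depend on $N$, so each estimate below is used a bounded number of times. By (6),

$$F(x)=A(x-x^*)+O(\|x-x^*\|^2). \tag{8}$$

Hence $B=A+O(2^{-w})$, and $B^{-1}=O(1)$ for large $N$.

All calls have $a<b\le2a$. We prove by induction on the height of the call that

$$z-x^*=O(2^{-a}),\qquad f=A(z-x^*)+O(2^{-b}) \tag{9}$$

imply $L(z,f,a,b)-x^*=O(2^{-b})$.

If $b-a\le w$, then

$$z-B^{-1}f-x^*=B^{-1}(B-A)(z-x^*)+O(2^{-b})=O(2^{-b}).$$

Otherwise $z'-x^*=O(2^{-c})$ by induction, so $s=z'-z=O(2^{-a})$. Since $b-a\le a$, the point $z+\lambda s$ is within $O(2^{-(b-a)})$ of $x^*$. By (8), (9) and the inequality $2(b-a)\le b$,

$$g-f=\lambda As+O(2^{-2(b-a)}).$$

Dividing by $\lambda$ gives $f'=A(z'-x^*)+O(2^{-b})$. So (9) holds for the second call, which completes the induction.

In Step 2, (9) follows successively for $j=1,\dots,d$ from (8) and $b\le2a$. Finally, all evaluation points are within $O(2^{-w})$ of $x^*$, so they belong to $D$ for large $N$. □

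For $\alpha>1$ define

$$\kappa=\frac{2^\alpha}{1-2^{1-\alpha}},\qquad C^*=\min_{1/2\le\tau<1}\frac{1+\kappa(1-\tau)^\alpha}{1-\tau^\alpha}. \tag{10}$$

For $\alpha=2$ we have $\kappa=8$ and $C^*=(1+\sqrt{33})/2=3.372\ldots$, attained at $\tau=8/(8+C^*)$.

**Theorem 3.1:** *Under the General Hypotheses and (7), for every $n\ge1$:*

*(a) if $\alpha=1$, then $\overline C_n\le2\log_2(n+2)+4$;*

*(b) if $\alpha>1$, then $\overline C_n\le C^*$;*

*(c) if $\alpha<1$, then $\overline C_n\le c_\alpha n^{1-\alpha}$, where $c_\alpha$ depends only on $\alpha$.*

*Proof:* The precisions used in a cycle are $\beta_1N,\dots,\beta_JN$, where $J$ and the $\beta_i$ do not depend on $N$. Put $\Gamma=\sum\beta_i^\alpha$. The starting point of the cycle is computed recursively, so Lemma 3.1 gives

$$T_n(N-c_1)\le T_n(\tau^dN)+(\Gamma+o(1))W(N).$$

By (7), the ratio $R=T_n/W$ satisfies

$$R(N-c_1)\le(\tau^{d\alpha}+o(1))R(\tau^dN)+\Gamma+o(1).$$

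Since $R$ is bounded on bounded intervals and $\tau^{d\alpha}<1$, it is bounded. Taking upper limits,

$$\overline C_n\le\Gamma/(1-\tau^{d\alpha}). \tag{11}$$

A call of $L$ makes $2^i$ evaluations with $2^{1-i}(b-a)$ digits for each $i\ge0$ such that $2^{-i}(b-a)>w$.

(b) The $\alpha$-th powers of these precisions add up to at most $\kappa(b-a)^\alpha$. With the minimizing $\tau$ of (10),

$$\Gamma\le(n+1)(2\tau^d)^\alpha+C^*(1-\tau^{d\alpha}).$$

Now let $d\to\infty$ in (11).

(a) Take $\tau=1/2$ and $d=\lfloor\log_2(n+2)\rfloor$. The precisions in pass $j$ of Step 2 add up to $j2^jw$. Therefore

$$\Gamma=2^{-d}\Bigl(2(n+1)+\sum_{j=1}^dj2^j\Bigr)=2(d-1)+(n+2)2^{1-d}. \tag{12}$$

Since $2^t\le1+t$ on $[0,1]$, we have $\Gamma\le2\log_2(n+2)$. Moreover, $2^d\ge(n+3)/2$ implies $(1-2^{-d})^{-1}\le1+2/(n+1)$. The result follows from (11) and $\log_2(n+2)\le n+1$.

(c) Take the same $\tau$ and $d$. Pass $j$ contributes to $\Gamma$ the amount

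$$2^{(j-d)\alpha}\Bigl(1+\sum_{i=0}^{j-2}2^{i(1-\alpha)}\Bigr)=O(2^{j-d\alpha}),$$

and Step 1 contributes $(n+1)2^{(1-d)\alpha}$. Hence $\Gamma=O(n^{1-\alpha})$. □

For the parameters of (a), the linear algebra is also done in low precision. A cycle factors one matrix and solves $2^d-1$ systems with it. These operations need only $w+O(1)$ significant digits, and $w\le2N/n$.

## 4. Optimality Theorem

We treat two classes together. Put $\gamma=2$ for $\mathcal F_n$ and $\gamma=1$ for its subclass of affine maps, with $\underline C_n$ defined accordingly. For $0\le a<b$ let

$$P(a,b)=\min\{b,\ \gamma(b-a)\}.$$

We shall show that a method cannot pass from $a$ to $b$ correct digits without an evaluation of precision $P(a,b)$ on the way, unless its run contains $n+1$ evaluations of that precision.

Consider a finite list of at least $n+1$ pairs $(u_l,p_l)$, with $u_l\ge0$ and $p_l>0$. Let $\bar p$ be the $(n+1)$-th largest of the $p_l$. We call the list a *scheme* if it has the following property.

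**(S)** Every interval $(a,b)\subset(0,1)$ with $P(a,b)>\bar p$ contains a point $u_l$ with $p_l\ge P(a,b)$.

The *value* of the scheme is $V=\sum p_l^\alpha$. A scheme is *monotone* if both $(u_l)$ and $(p_l)$ are nondecreasing. A method is *monotone* if its precision never decreases during a run.

**Lemma 4.1:** *If $\underline C_n<C$, there is a scheme with $V<C$. If the inequality holds with monotone methods, the scheme can be taken monotone.*

*Proof:* Choose $C'>\underline C_n$ and $\eta\in(0,1)$ with $C'+(n+1)\eta^\alpha<C$, and an integer $Q>C'\eta^{-\alpha}$. For arbitrarily large $N$ there is a method of cost at most $C'W(N)$. Put $p_0=\eta N$, and call an evaluation *long* if it has more than $p_0$ digits. By (7), for large $N$ no run contains more than $Q$ long evaluations.

We construct a run in which every answer is an exact value of a current map. This map is modified before each long evaluation and once more at the end. Let $0<\varepsilon\le\theta/(8n)$ be a constant, to be fixed independently of $N$.

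*The construction.* Start with

$$F_0(x)=x,\quad z^0=0,\quad u_0=0,\quad r_0=1,\quad \bar p_0=p_0,\quad \ell_0\equiv1.$$

Let the $k$-th long evaluation be requested at $x^k$ with $p_k$ digits. For $0\le i<k$ put $m_{ik}=\max\{\bar p_i,p_{i+1},\dots,p_{k-1}\}$, and define

$$u_k=\min_{0\le i<k}\max\{m_{ik},\ u_i+m_{ik}/\gamma\},\qquad r_k=\varepsilon^k2^{-u_k}. \tag{13}$$

The old terms of the minimum do not decrease with $k$, and the new term is at least $u_{k-1}$. Hence $u_k\ge u_{k-1}$ and $r_k\le\varepsilon r_{k-1}$.

Let $\bar p_k$ be the least number $\ge p_0$ which is exceeded by at most $n$ of $p_1,\dots,p_k$. The points $x^l$ with $l\le k$ and $p_l>\bar p_k$ number at most $n$, so they lie in a hyperplane $\ell_k(x)=0$. We normalize the affine function $\ell_k$ so that the largest coefficient of its linear part, say that of $x_j$, has modulus one.

One of the two points $z^{k-1}$ and $z^{k-1}+\langle r_k\rangle e_j$ satisfies $|\ell_k|\ge\theta r_k/2$. Call it $z^k$. For $i<k$ we have $\|z^k-z^i\|\le2\varepsilon r_i$. Thus $z^k\in D$ and

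$$|\ell_i(z^k)|\ge\theta r_i/2-2n\varepsilon r_i\ge\theta r_i/4. \tag{14}$$

Now let $i$ attain the minimum in (13), and write $m=m_{ik}$. We choose a scalar $h$ and a function $\chi$ as follows.

- If $\gamma=1$, let $h=1$ and $\chi\equiv1$.
- If $\gamma=2$, let $h=\langle2^{-m/2}\rangle$. In the real case, $\chi$ is a fixed smooth function supported in $D$ with $\chi(0)=1$. In the non-archimedean case, it is the indicator function of $D$.

Define

$$F_k=F_{k-1}+\Delta_k,\qquad \Delta_k(x)=-\chi\Bigl(\frac{x-z^k}{h}\Bigr)\frac{\ell_i(x)}{\ell_i(z^k)}\,F_{k-1}(z^k).$$

Then $F_k(z^k)=0$. We answer $F_k(x^k)$, and use $F_k$ until the next long evaluation.

*The maps belong to the class.* Assume $F_{k-1}\in\mathcal F_n$. Then $\|F_{k-1}(z^k)\|\le3r_k/2$ by (5). With $\xi=(x-z^k)/h$ we can write

$$\Delta_k(x)=\chi(\xi)\,v^0+\sum_{j=1}^n\xi_j\chi(\xi)\,v^j,$$

where, by (14),

$$\|v^0\|\le\tfrac32r_k,\qquad\|v^j\|\le6r_k|h|/(\theta r_i)\quad(j\ge1).$$

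We have $u_k\ge m$, $u_k-u_i\ge m/\gamma$ and $|h|\le2^{-m(1-1/\gamma)}$. So all these vectors have norm at most $6\varepsilon2^{-m}/\theta$.

Let $\gamma=2$. The functions $\chi$ and $\xi_j\chi$ are bounded and Lipschitz, and satisfy (6) up to a constant. In the real case this follows from smoothness. In the non-archimedean case they are affine on $D$ and zero outside, and $\|\xi-\xi'\|>1$ whenever $\xi\in D$ and $\xi'\notin D$. Passing from $\xi$ to $x$ multiplies the Lipschitz constant by $|h|^{-1}$ and the constant in (6) by $|h|^{-2}$. Both factors are at most $2^m/\theta^2$.

If $\gamma=1$, then $\Delta_k$ is affine, and $\|\xi\|\le2$ for $x\in D$.

In both cases there is a constant $c_2$, depending only on $n$ and $\theta$, such that

$$\|\Delta_k(x)\|\le c_2\varepsilon2^{-m}\quad\text{on }D, \tag{15}$$

and such that the Lipschitz constant of $\Delta_k$ and its constant in (6) are at most $c_2\varepsilon$. Fix $\varepsilon$ so that $c_2\varepsilon\le1/(4(Q+1))$. By induction, $F_k\in\mathcal F_n$ for all $k\le Q+1$, and $F_k$ is affine if $\gamma=1$.

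*Earlier answers remain admissible.* Consider an evaluation at $x$, with $p$ digits, answered before $\Delta_k$ was added. If $p\le m$, then $\|\Delta_k(x)\|\le2^{-p}/(Q+1)$ by (15). If $p>m$, the definition of $m_{ik}$ shows that it is a long evaluation with index $l\le i$ and $p_l>\bar p_i$. Then $\ell_i(x)=0$, so $\Delta_k(x)=0$. Hence up to $Q+1$ modifications change the value by at most $2^{-p}$.

It follows that the number $q$ of long evaluations is at most $Q$, since otherwise $F_Q$ would have an admissible run with $Q+1$ of them. After the last one the map is fixed, so the method stops with some output $\hat x$.

Carry out the construction once more, with $k=q+1$ and $\ell_{q+1}(x)=x_1-\hat x_1$. The whole run is admissible for $F_{q+1}$, whose zero is $z^{q+1}$. Therefore $2^{-N}\ge\|z^{q+1}-\hat x\|\ge\theta r_{q+1}/2$. This gives

$$u_{q+1}\ge N':=N-c_3,$$

where $c_3>0$ does not depend on $N$.

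*The scheme.* Let $0\le a<b\le N'$. Let $i$ be the last index with $u_i\le a$, and $k$ the first with $u_k\ge b$. By (13), $b\le\max\{m_{ik},a+m_{ik}/\gamma\}$, which means that $m_{ik}\ge P(a,b)$. If $P(a,b)>\bar p_q$, then $m_{ik}>\bar p_i$. So $m_{ik}=p_l$ for some $l$ with $i<l<k$, and this $l$ satisfies $a<u_l<b$.

Take $n+1$ copies of $(0,p_0/N')$, followed by the pairs $(u_l/N',\min\{1,p_l/N'\})$, $1\le l\le q$. For large $N$ this list has $\bar p=\min\{1,\bar p_q/N'\}$. Since $P$ is homogeneous, and $P\le1$ on subintervals of $(0,1)$, the list satisfies (S). It is monotone if the method is. By the uniform convergence in (7) on $[\eta,1]$,

$$V\le(n+1)\eta^\alpha+\sum_{l=1}^q\frac{W(p_l)}{W(N')}+o(1)\le(n+1)\eta^\alpha+C'+o(1).$$

This is less than $C$ for large $N$. □

**Theorem 4.1:** *Under the General Hypotheses and (7), for every $n\ge1$:*

*(a) If $\alpha=1$, then $\underline C_n\ge2\lfloor\log_2(n+2)\rfloor-4$. For the affine subclass, $\underline C_n\ge\lfloor\log_2(n+2)\rfloor$.*

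*(b) If $\alpha>1$, then $\underline C_n\ge C^*-(\kappa+2C^*)\bigl(C^*/(n+1)\bigr)^{1-1/\alpha}$.*

*(c) If $\alpha<1$, then $\underline C_n\ge(n+1)^{1-\alpha}$, also for the affine subclass.*

*(d) For monotone methods and any $\alpha>0$, $\underline C_n\ge2^{-\alpha}(n+1)^{1/(1+\alpha)}$.*

*Proof:* By Lemma 4.1, it suffices to prove each bound for the value of a scheme. All the inductions below are on the number of points $u_l$ in the open interval considered.

(a) Put

$$E(a,b)=\sum_{a<u_l<b}(p_l-\bar p)^+,\qquad e(t)=\sum_{j\ge0}(t-2^j\bar p)^+ .$$

The function $e$ is convex, and $e(t)=(t-\bar p)^++2e(t/2)$. Suppose that $\gamma=1$, or that $\gamma=2$ and $b\le2a$. Then $P$ equals $\gamma$ times the length on every subinterval of $(a,b)$. We claim that

$$E(a,b)\ge e(t),\qquad t=\gamma(b-a). \tag{16}$$

This is trivial if $t\le\bar p$. Otherwise (S) gives a point $u_l\in(a,b)$ with $p_l\ge t$. Splitting the interval there, we obtain, for some $t_1+t_2=t$,

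$$E(a,b)\ge t-\bar p+e(t_1)+e(t_2)\ge t-\bar p+2e(t/2)=e(t).$$

This proves (16).

By the definition of $\bar p$, we have $V\ge(n+1)\bar p+E(0,1)$. Let $d=\lfloor\log_2(n+2)\rfloor$, so that $2^d-1\le n+1$.

If $\gamma=1$, the first $d$ terms of $e(1)$ give $E(0,1)\ge d-(2^d-1)\bar p$. Hence $V\ge d$.

If $\gamma=2$, apply (16) to the intervals $(2^{-i},2^{1-i})$, $1\le i\le d$, keeping $d-i$ terms of $e$ for the $i$-th interval. Then

$$E(0,1)\ge\sum_{i=1}^d\bigl[(d-i)2^{1-i}-(2^{d-i}-1)\bar p\bigr]\ge2(d-2)-(2^d-1)\bar p .$$

Hence $V\ge2d-4$.

(b) Put $\sigma=(\kappa+2C^*)\bar p^{\,\alpha-1}$ and

$$S(a,b)=\sigma(b-a)+\sum_{a<u_l<b}p_l^\alpha .$$

If $P(a,b)\le\bar p$, the inequality $b-a\ge P(a,b)/2$ gives

$$S(a,b)\ge(\kappa/2+C^*)P(a,b)^\alpha. \tag{17}$$

Otherwise (S) gives a point $c=u_l\in(a,b)$ with

$$S(a,b)\ge P(a,b)^\alpha+S(a,c)+S(c,b). \tag{18}$$

We prove three inequalities in turn.

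First, $S(a,b)\ge\kappa(b-a)^\alpha$ if $b\le2a$. Here $P(a,b)=2(b-a)$, so case (17) is immediate. In case (18), induction and convexity give

$$S(a,b)\ge(2^\alpha+2^{1-\alpha}\kappa)(b-a)^\alpha=\kappa(b-a)^\alpha.$$

Second, $S(a,b)\ge C^*(b^\alpha-a^\alpha)-b^\alpha$ for every interval. If $b\le2a$, this follows from the first inequality and (10) with $\tau=a/b$. If $b>2a$, then $P(a,b)=b$, and case (17) is immediate. In case (18), induction gives $S(a,b)\ge C^*(b^\alpha-a^\alpha)-c^\alpha$, which suffices because $c<b$.

Third, $S(0,b)\ge C^*b^\alpha$. Case (17) is again immediate. In case (18), induction and the second inequality give

$$S(0,b)\ge b^\alpha+C^*c^\alpha+C^*(b^\alpha-c^\alpha)-b^\alpha=C^*b^\alpha .$$

Taking $b=1$ yields $V\ge C^*-\sigma$. If $V\ge C^*$, there is nothing more to prove. Otherwise $(n+1)\bar p^{\,\alpha}\le V<C^*$, which gives the required bound on $\sigma$.

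(c) Suppose that $\bar p<1/(n+1)$. Applying (S) to $n+1$ equal parts of $(0,1)$ produces $n+1$ numbers $p_l>\bar p$, which is impossible. Therefore $V\ge(n+1)\bar p^{\,\alpha}\ge(n+1)^{1-\alpha}$.

(d) Let $t=(n+1)^{1/(1+\alpha)}$ and $J=\lceil t\rceil$, so that $2\le J\le2t$. If $\bar p\ge1/J$, then $V\ge(n+1)J^{-\alpha}\ge2^{-\alpha}t$.

If $\bar p<1/J$, then $(0,1/2)$ contains a point $u_l$ with $p_l\ge1/2$. Each of $J$ equal parts of $(1/2,1)$ has $P=1/J$, so it also contains a point of the scheme. These $J$ points come later in the list, and by monotonicity their precisions are at least $1/2$. Hence $V\ge2^{-\alpha}J\ge2^{-\alpha}t$. □

## 5. Conclusions

For $\alpha=1$, Theorems 3.1 and 4.1 determine the best asymptotic constant up to a bounded additive term. For $\alpha>1$ they show that $\underline C_n$ and $\overline C_n$ both tend to $C^*$. Table 1 gives some values for $\alpha=1$. They are computed from (11), (12) and Theorem 4.1 (a), and are not experimental results.

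**Table 1.** Cost of a solution, in evaluations of full precision

| $n$ | Discretized Newton | New method, at most | Any method, at least |
|---|---|---|---|
| $10$ | 22 | 8.0 | 2 |
| $10^2$ | 202 | 13.4 | 8 |
| $10^3$ | 2 002 | 20.0 | 14 |
| $10^6$ | 2 000 002 | 39.9 | 34 |

By Theorem 4.1 (d), no choice of updating formula or restart period can reach the optimal cost for large $n$ if the precision never decreases. The saving comes from returning repeatedly to low precision. The matrix itself is needed to only about $N/n$ digits.

These results concern deterministic methods for which $F$ is a black box, and $N$ must be large in relation to $n$. They say nothing about computations in one fixed precision.

Two questions are left open. For polynomial or analytic maps in $\mathcal F_n$ and $\alpha=1$, our bounds place the constant between $\log_2n-O(1)$ and $2\log_2n+O(1)$, and we have not determined the leading coefficient. Also, the map of Theorem 2.1 satisfies the hypotheses stated in [5] but is not analytic, so it does not decide whether (1) is locally Q-superlinear for every polynomial system with a regular zero over a non-archimedean field.
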